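# Convergence of the Mean Field Langevin Dynamics without the Dissipation Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nitanda, Wu and Suzuki (2022) showed that the mean field Langevin dynamics minimizes an entropy-regularized convex objective at a linear rate, and that noisy gradient descent does the same up to a discretization error. Existing proofs differentiate the objective along a nonlinear Fokker–Planck equation, a step whose justification draws on the theory of Wasserstein gradient flows. We give a proof without this step. On a time interval, we replace the objective by its linearization at the *right* endpoint. One application of Hölder's inequality and one of Jensen's give a contraction for the linearization, and convexity passes it to the objective. The continuous- and discrete-time theorems, with their original constants, are two cases of the resulting inequality. The inputs are Gross's and Girsanov's inequalities for an ordinary Langevin diffusion, whose short proofs are included.

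## 1 INTRODUCTION

An infinitely wide two-layer network is an average $h_q(x)=\mathbb E_{\theta\sim q}[h_\theta(x)]$ of neurons over a parameter distribution $q$. For a convex loss, its risk $F(q)$ is convex in $q$. Training with noisy gradients is modeled by the *mean field Langevin dynamics*, which aims to minimize $\mathcal L(q)=F(q)+\lambda\mathbb E_q[\log q]$. Under a uniform log-Sobolev inequality (LSI) with constant $\alpha$, Nitanda et al. (2022) and, independently, Chizat (2022) proved that the optimality gap decays like $e^{-2\alpha\lambda t}$.

Both proofs start from the *dissipation identity*, which expresses $\frac{d}{dt}\mathcal L(q_t)$ through a relative Fisher information. As a formal computation this takes a few lines. A complete proof must also establish regularity of the unknown density $q_t$, a chain rule for $\mathcal L$, and an integration by parts on $\mathbb R^d$. In discrete time, the computation is repeated for a second equation involving conditional densities. Our purpose is to remove all of these steps.

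### 1.1 Contributions

We reprove Theorems 1 and 2 of Nitanda et al. (2022), with the same assumptions on $F$ and the same constants.

- We compare $\mathcal L(q_t)$ with $\mathcal L(q_s)$ directly (Proposition 1). Neither $q_t$ nor $\mathcal L(q_t)$ is ever differentiated. We use no Fokker–Planck equation, no optimal transport, and no optimality condition for the minimizer.
- A single argument covers both dynamics. Each theorem follows by choosing one parameter.
- The original paper leaves the regularity of the trajectory implicit. We use one explicit condition, (R) in Section 2.2, which concerns only the drift. It holds for every drift of linear growth, and under the hypotheses of Chizat (2022) or Chen et al. (2022).

### 1.2 Related Literature

**Mean field Langevin dynamics.** Nitanda et al. (2022) and Chizat (2022) combine the dissipation identity with the LSI and an "entropy sandwich." Chizat justifies the identity by proving displacement semiconvexity and invoking the gradient flow theory of Ambrosio and Savaré (2007). Chen et al. (2022, Propositions 4.6 and 4.7) prove regularity of the flow and then use the same theory. Our inequality (6) is the convexity step behind the upper half of the sandwich, and we derive it from the definitions. The interpolation of the discrete iterates is that of Vempala and Wibisono (2019). Linearized objectives were used algorithmically by Nitanda et al. (2021).

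**Hypercontractivity and Langevin algorithms.** The passage from hypercontractivity to entropy inequalities goes back to Ahlswede and Gács (1976). The form used in Lemma 1 is the duality of Carlen and Cordero-Erausquin (2009) and Nair (2014). Girsanov's theorem is a standard tool for the Langevin algorithm (Dalalyan, 2017).

More recently, Dugar and Liang (2026) used hypercontractivity to analyze proximal schemes with a fixed target. Li and Lu (2026) went in the opposite direction for the underdamped dynamics, from controlled entropy decay to hypercontractivity. Xin et al. (2026) treated piecewise constant targets, paying a Rényi divergence at each change of target.

We claim no novelty for these linear tools. The step that we have not seen elsewhere is the linearization at the right endpoint, which makes the change of target free and removes the need for a chain rule.

### 1.3 Notations

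Let $\mathcal P$ be the set of probability densities on $\mathbb R^d$ with finite entropy and finite second moment. We write $\|\cdot\|$ for the Euclidean norm, $\mathrm{KL}$ for the Kullback–Leibler divergence, and $\mathrm{Ent}_p(f)=\mathbb E_p[f\log f]-\mathbb E_p[f]\log\mathbb E_p[f]$. When a density $p$ is fixed, $\|\cdot\|_v$ is the norm of $L^v(p)$.

## 2 PRELIMINARIES

### 2.1 Problem Setup

Fix $\lambda>0$ and a functional $F:\mathcal P\to\mathbb R$ with first variation $V_q=\frac{\delta F}{\delta q}(q)$. Let $q_*\in\mathcal P$ minimize
$$\mathcal L(q)=F(q)+\lambda\mathbb E_q[\log q].$$

**Definition 1.** The *proximal Gibbs distribution* of $q$ is $p_q=e^{-V_q/\lambda}/Z(q)$, where $Z(q)=\int e^{-V_q/\lambda}\,d\theta$.

The two assumptions below are those of Nitanda et al. (2022).

**Assumption 1.** Each $V_q$ is smooth, $Z(q)<\infty$, and $|V_q(\theta)|\le C(1+\|\theta\|^2)$ with $C$ independent of $q$. For all $q,q'\in\mathcal P$,
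$$F(q')\ge F(q)+\int V_q\,(q'-q)\,d\theta. \tag{1}$$

**Assumption 2.** There is $\alpha>0$ such that $\mathrm{Ent}_{p_q}(g^2)\le\frac2\alpha\mathbb E_{p_q}\|\nabla g\|^2$ for all $q\in\mathcal P$ and all smooth $g$.

### 2.2 Optimization Dynamics

Both dynamics have the form
$$d\theta_t=-b_t\,dt+\sqrt{2\lambda}\,dW_t,\qquad \theta_t\sim q_t\in\mathcal P, \tag{2}$$
where $W$ is a Brownian motion and $b$ is progressively measurable. The field $(t,x)\mapsto\nabla V_{q_t}(x)$ is taken to be measurable. Define the drift error
$$\delta(t)=\mathbb E\|b_t-\nabla V_{q_t}(\theta_t)\|^2 .$$

**Continuous time.** The mean field Langevin dynamics has $b_t=\nabla V_{q_t}(\theta_t)$, so $\delta\equiv0$. Its laws form the evolution $\partial_tq_t=\nabla\cdot(q_t\nabla V_{q_t})+\lambda\Delta q_t$.

**Discrete time.** Noisy gradient descent with step size $\eta>0$ is
$$\theta^{(k+1)}=\theta^{(k)}-\eta\nabla V_{q^{(k)}}(\theta^{(k)})+\sqrt{2\lambda\eta}\,\xi^{(k)},$$
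where $\theta^{(k)}\sim q^{(k)}$ and the $\xi^{(k)}$ are independent standard Gaussians. This is (2) observed at the times $k\eta$, with $b_t=\nabla V_{q_{k\eta}}(\theta_{k\eta})$ on $(k\eta,(k+1)\eta]$. For $0<t\le\eta$, the number $\delta(k\eta+t)$ is exactly the error $\delta_{q^{(k)},t}$ of Nitanda et al. (2022).

**Regularity of the trajectory.** Given a partition of $[0,T]$, let $r^+$ be the first partition point at or after $r$. We work with trajectories for which every $T>0$ admits a sequence of partitions, with mesh tending to zero, such that
$$\int_0^T\mathbb E\big\|\nabla V_{q_{r^+}}(\theta_r)-\nabla V_{q_r}(\theta_r)\big\|^2dr\longrightarrow0. \tag{R}$$
This convention takes the place of the differentiability and decay of $q_t$ that the original computation presupposes. It is used once, to pass to a limit in Section 3.2. It is automatic in each of the following cases.

1. The drift $\nabla V_q(x)$ is $L$-Lipschitz in $q$ for the Wasserstein distance $\mathcal W_2$, and $t\mapsto q_t$ is $\mathcal W_2$-continuous, as in Chizat (2022) and Chen et al. (2022). The integrand is then at most $L^2\mathcal W_2^2(q_{r^+},q_r)$, which tends to zero uniformly.
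2. The drift has linear growth: $\|\nabla V_{q_t}(x)\|\le C_T(1+\|x\|)$ for $t\le T$. No continuity in $q$ is needed (Appendix A.3).

In particular, if "smooth" in Assumption 1 is read as "$\nabla V_q$ is $L$-Lipschitz for every $q$," then (R) follows from that assumption. Indeed, Taylor's formula on the unit ball gives $\|\nabla V_q(0)\|\le3C+L/2$, so case 2 applies.

### 2.3 Mean Field Neural Networks

The motivating example is $F(q)=\mathbb E_{(X,Y)}[\ell(h_q(X),Y)]+\lambda'\mathbb E_q\|\theta\|^2$, with $\ell(\cdot,y)$ convex and $\lambda'>0$. Here
$$V_q(\theta)=\mathbb E_{(X,Y)}[\partial_z\ell(h_q(X),Y)\,h_\theta(X)]+\lambda'\|\theta\|^2 .$$
Suppose the model is smooth and that $\partial_z\ell$, $h_\theta$ and $\nabla_\theta h_\theta$ are bounded. Then Assumption 1 holds. Assumption 2 holds because $p_q$ is a uniformly bounded perturbation of a Gaussian (Holley and Stroock, 1987). The drift has linear growth, so (R) holds for both dynamics.

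## 3 CONVERGENCE ANALYSIS

Throughout this section, Assumptions 1 and 2 are in force and $\theta_t$ is any process of the form (2). Fix $\kappa\in(0,1)$ and put
$$c=2(1-\kappa)\alpha\lambda,\qquad G(t)=\mathcal L(q_t)-\mathcal L(q_*).$$

### 3.1 Frozen Potentials and Convexity

Fix $q\in\mathcal P$ and write $V=V_q$ and $p=p_q$. Let $P_h$ be the transition semigroup of the ordinary Langevin diffusion $dX=-\nabla V(X)\,dt+\sqrt{2\lambda}\,dW$. We use two classical facts about it, proved in Appendices A.1 and A.2. Neither involves the dependence of $V_q$ on $q$.

*Hypercontractivity* (Gross, 1975). For $u>1$, $h>0$ and $g\ge0$,
$$\|P_hg\|_v\le\|g\|_u,\qquad v=1+(u-1)e^{2\alpha\lambda h}. \tag{3}$$

*Girsanov's inequality.* For $s<t$, let $\mu$ be the law of $(\theta_s,\theta_t)$ and let $\nu(dx,dy)=p(x)\,dx\,P_{t-s}(x,dy)$. Then
$$\mathrm{KL}(\mu\|\nu)\le\mathrm{KL}(q_s\|p)+\frac1{4\lambda}\int_s^t\mathbb E\|b_r-\nabla V(\theta_r)\|^2dr. \tag{4}$$

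**Lemma 1.** *For $0\le s<t$,*
$$\mathrm{KL}(q_t\|p)\le e^{-c(t-s)}\,\mathrm{KL}(q_s\|p)+\frac1{4\kappa\lambda}\int_s^t\mathbb E\|b_r-\nabla V(\theta_r)\|^2dr .$$

*Proof.* Take $h=t-s$, $u=1/\kappa$, and $v$ as in (3). Let $f=q_s/p$, $g=q_t/p$, and $\Phi(x,y)=f(x)^{1-1/v}g(y)^\kappa$. Since $\mathbb E_pf=\mathbb E_pg=1$, Hölder's inequality and (3) give
$$\mathbb E_\nu\Phi=\mathbb E_p\big[f^{1-1/v}P_h(g^\kappa)\big]\le\|P_h(g^\kappa)\|_v\le\|g^\kappa\|_{1/\kappa}=1 .$$
The function $\log\Phi$ is $\mu$-integrable, because $q_s,q_t\in\mathcal P$ and $V$ has quadratic growth. Jensen's inequality gives $\mathbb E_\mu\log\Phi\le\mathrm{KL}(\mu\|\nu)+\log\mathbb E_\nu\Phi$, and therefore
$$\Big(1-\frac1v\Big)\mathrm{KL}(q_s\|p)+\kappa\,\mathrm{KL}(q_t\|p)\le\mathrm{KL}(\mu\|\nu).$$
Insert (4) and divide by $\kappa$. The resulting coefficient of $\mathrm{KL}(q_s\|p)$ on the right is $1/(\kappa v)$. By convexity of the exponential, $\kappa v=\kappa+(1-\kappa)e^{2\alpha\lambda h}\ge e^{ch}$. ∎

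Convexity of $F$ transfers this bound to $\mathcal L$ with no loss.

**Proposition 1.** *For $0\le s<t$,*
$$G(t)\le e^{-c(t-s)}G(s)+\frac1{4\kappa}\int_s^t\mathbb E\|b_r-\nabla V_{q_t}(\theta_r)\|^2dr. \tag{5}$$

*Proof.* Let $p=p_{q_t}$ and $m=F(q_t)-\mathbb E_{q_t}[V_{q_t}]-\lambda\log Z(q_t)$. Adding the entropy term to both sides of (1) gives
$$m+\lambda\,\mathrm{KL}(q'\|p)\le\mathcal L(q')\quad\text{for all }q'\in\mathcal P,\ \text{with equality at }q'=q_t. \tag{6}$$
Write $a=e^{-c(t-s)}$ and let $\varepsilon$ be the last term of (5). Use the equality in (6), then Lemma 1, then (6) at $q_s$ and at $q_*$:
$$
\begin{aligned}
\mathcal L(q_t)&=m+\lambda\,\mathrm{KL}(q_t\|p)\\
&\le a\big(m+\lambda\,\mathrm{KL}(q_s\|p)\big)+(1-a)\,m+\varepsilon\\
&\le a\,\mathcal L(q_s)+(1-a)\,\mathcal L(q_*)+\varepsilon .
\end{aligned}
$$
Subtract $\mathcal L(q_*)$. ∎

The choice of endpoint is essential. A linearization lies below $\mathcal L$, so it must be exact at the point where we want an upper bound, namely $q_t$. Freezing the potential at this later time causes no difficulty with adaptedness, since the law $q_t$ is deterministic. Proposition 1 does not use (R).

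### 3.2 Convergence Rate in Continuous Time

Iterating (5) over a partition of $[0,T]$ gives
$$G(T)\le e^{-cT}G(0)+\frac1{4\kappa}\int_0^Te^{-c(T-r^+)}\,\mathbb E\|b_r-\nabla V_{q_{r^+}}(\theta_r)\|^2dr .$$
Along the partitions in (R), the weight converges uniformly to $e^{-c(T-r)}$, and $\nabla V_{q_{r^+}}(\theta_r)\to\nabla V_{q_r}(\theta_r)$ in $L^2(dr\otimes\mathbb P)$. Hence
$$G(T)\le e^{-cT}G(0)+\frac1{4\kappa}\int_0^Te^{-c(T-r)}\,\delta(r)\,dr. \tag{7}$$

**Theorem 1.** *Under Assumptions 1 and 2, the mean field Langevin dynamics of Section 2.2 satisfies, for all $t\ge0$,*
$$\mathcal L(q_t)-\mathcal L(q_*)\le e^{-2\alpha\lambda t}\big(\mathcal L(q_0)-\mathcal L(q_*)\big).$$

*Proof.* In (7) we have $\delta\equiv0$. Let $\kappa\downarrow0$. ∎

### 3.3 Convergence Rate in Discrete Time

**Theorem 2.** *Under Assumptions 1 and 2, consider the noisy gradient descent of Section 2.2. Suppose that $\delta_{q^{(k)},t}\le\delta_\eta$ for all $k\ge0$ and $0<t\le\eta$. Then, for all $k\ge0$,*
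$$\mathcal L(q^{(k)})-\mathcal L(q_*)\le\frac{\delta_\eta}{2\alpha\lambda}+e^{-\alpha\lambda\eta k}\big(\mathcal L(q^{(0)})-\mathcal L(q_*)\big).$$

*Proof.* Take $T=k\eta$ and $\kappa=1/2$ in (7). Then $c=\alpha\lambda$, and the integral is at most $\delta_\eta/(\alpha\lambda)$. ∎

## CONCLUSION

Both convergence theorems follow from one observation: a bound of the form $\mathcal L(q_t)\le a\mathcal L(q_s)+(1-a)\mathcal L(q_*)+\varepsilon$ need only be proved for the linearization of $\mathcal L$ at $q_t$. The argument uses $V_q$ only as a subgradient in (1), so it also applies to a nondifferentiable convex $F$ with a selection of subgradients satisfying the same hypotheses. Existence of a minimizer is not needed either, since $q_*$ may be replaced by any element of $\mathcal P$. For trajectories that violate (R), the bound (5) remains valid, but we make no claim about its limit.

## A OMITTED PROOFS

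Sections A.1 and A.2 reproduce textbook arguments in our normalization. Section A.3 is needed only for case 2 of Section 2.2.

### A.1 Hypercontractivity

The Langevin diffusion, killed at a possible explosion, has a self-adjoint semigroup on $L^2(p)$. Its Dirichlet form is the closure of $\mathcal E(g)=\lambda\mathbb E_p\|\nabla g\|^2$ on $C_c^\infty$ (Fukushima et al., 2011). Standard cutoffs $\chi(\cdot/R)$ converge to $1$ in $L^2(p)$ and have energy $O(R^{-2})$. Thus $\mathcal E(1)=0$ and $P_h1=1$, so there is no explosion from any initial density. By Fatou's lemma, Assumption 2 extends to the domain of $\mathcal E$ as $\mathrm{Ent}_p(g^2)\le\frac2{\alpha\lambda}\mathcal E(g)$.

*Proof of (3)* (Gross, 1975; Bakry et al., 2014, Theorem 5.2.3). First let $g$ take values in a compact subinterval of $(0,\infty)$. Then $g_h=P_hg$ takes values in the same interval. By the spectral theorem, for $h>0$ it lies in the domain of the generator and is continuously differentiable in $L^2(p)$. The exponent $v=v(h)$ satisfies $v'=2\alpha\lambda(v-1)$, so
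$$\frac{d}{dh}\log\|g_h\|_v=\frac{v'\,\mathrm{Ent}_p(g_h^v)-4(v-1)\,\mathcal E(g_h^{v/2})}{v^2\,\mathbb E_p[g_h^v]}\le0 .$$
Since $\|g_h\|_{v(h)}\to\|g\|_u$ as $h\downarrow0$, this proves (3) for such $g$. For general $g\ge0$, apply the result to $\min(g,n)+1/n$ and let $n\to\infty$. ∎

### A.2 Girsanov's Inequality

*Proof of (4).* Let $e_r=(b_r-\nabla V(\theta_r))/\sqrt{2\lambda}$. We may assume that $\mathbb E\int_s^t\|e_r\|^2dr<\infty$. Let $\tau_n$ be the first time at which $\int_s^{\cdot}\|e_r\|^2dr$ reaches $n$, capped at $t$, and define
$$\frac{d\mathbb Q_n}{d\mathbb P}=\exp\Big(\int_s^{\tau_n}e_r\cdot dW_r-\frac12\int_s^{\tau_n}\|e_r\|^2dr\Big).$$
Novikov's condition holds. By Girsanov's theorem, $W^n=W-\int_s^{\cdot\wedge\tau_n}e_r\,dr$ is a $\mathbb Q_n$-Brownian motion after time $s$, and $\theta_s$ still has law $q_s$.

Let $X^n$ solve the Langevin equation driven by $W^n$, with $X^n_s=\theta_s$. Under $\mathbb Q_n$, the pair $(\theta_s,X_t^n)$ has law $\nu'(dx,dy)=q_s(x)\,dx\,P_{t-s}(x,dy)$. Call its law under $\mathbb P$ $\mu_n$. By the data processing inequality,
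$$\mathrm{KL}(\mu_n\|\nu')\le\mathrm{KL}(\mathbb P\|\mathbb Q_n)\le\frac12\,\mathbb E\int_s^t\|e_r\|^2dr .$$
Since $\nabla V$ is locally Lipschitz, pathwise uniqueness gives $X^n=\theta$ on $[s,\tau_n]$. Also $\mathbb P(\tau_n<t)\to0$, so $\mu_n\to\mu$ in total variation. By lower semicontinuity, the same bound holds for $\mathrm{KL}(\mu\|\nu')$. Finally, $\mathrm{KL}(\mu\|\nu)=\mathrm{KL}(q_s\|p)+\mathrm{KL}(\mu\|\nu')$. ∎

### A.3 Drifts of Linear Growth

**Lemma A.** *Suppose that for each $T$ there is a square-integrable random variable $M$ with $\|\nabla V_{q_t}(\theta_r)\|\le M$ for all $r,t\le T$. Then (R) holds.*

*Proof.* We use the shifted-grid device from the construction of stochastic integrals (Doob, 1953). Put $a_r=\nabla V_{q_r}(\theta_r)$ and $\omega(u)=\int_0^{T-u}\mathbb E\|\nabla V_{q_{r+u}}(\theta_r)-a_r\|^2dr$. Then
$$\omega(u)\le2\,\mathbb E\int_u^T\|\nabla V_{q_t}(\theta_{t-u})-a_t\|^2dt+2\,\mathbb E\int_0^{T-u}\|a_{r+u}-a_r\|^2dr .$$
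Both terms vanish as $u\downarrow0$, by dominated convergence. The first uses continuity of the paths and of each $\nabla V_{q_t}$. The second uses continuity of translations in $L^2(dr)$.

Partition $[0,T]$ by its endpoints and the grid $U+h\mathbb Z$, with $U$ uniform on $[0,h]$. For $r\le T-h$, the difference $r^+-r$ is uniform on $[0,h]$. The average over $U$ of the integral in (R) is therefore at most
$$\frac1h\int_0^h\omega(u)\,du+4h\,\mathbb E[M^2],$$
which tends to zero with $h$. For each $h=T/n$, choose a shift that does no worse than the average. ∎

In case 2 of Section 2.2, both dynamics satisfy $\|b_t\|\le C_T(1+\sup_{r\le t}\|\theta_r\|)$. Grönwall's inequality gives
$$\sup_{r\le T}\|\theta_r\|\le e^{C_TT}\Big(\|\theta_0\|+C_TT+\sqrt{2\lambda}\,\sup_{r\le T}\|W_r\|\Big),$$
and the right side is square-integrable. Lemma A applies with $M=C_T(1+\sup_{r\le T}\|\theta_r\|)$.
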